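# THE COST OF FAST CONVERGENCE IN GENERALIZED BIN PACKING

Claude

*Autonomous unpublished manuscript*

In the generalized bin packing problem, $n$ random objects with $d$ attributes are packed into bins taken from an arbitrary monotone collection. We ask how fast a heuristic with a limited computing budget can approach the asymptotic optimal value. Suppose that the attributes have a bounded density, that bins hold at most $M$ objects, and that the heuristic learns the problem by testing $Q$ bins for feasibility. For $M$ even or infinite, the best expected excess that can be guaranteed over all such problems is
$$n\max_{2\le m\le M} m^{-1-1/d}\,Q^{-1/(dm-1)},$$
up to constant factors and an additive term $O(n^{d/(d+1)})$. With polynomially many tests and no bound on $M$, it is $\Theta(n/(\log n)^{1+1/d})$. We then consider packing rectangles or boxes, without rotation, under Lipschitz densities. Polynomial time and polynomially fast convergence can be had together, with exponents independent of $M$, if and only if $k$-cliques can be detected in randomized polynomial time of degree independent of $k$.

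*Subject classifications:* Analysis of algorithms: probabilistic, computational complexity. Production/scheduling: bin packing.

---

Federgruen and van Ryzin (1997) showed that one heuristic is asymptotically optimal for a very large class of packing problems. It rounds the attributes to a grid, solves a linear program and rounds the solution up. For Lipschitz densities, a suitable grid brings the expected number of bins within $O(n^{d/(d+1)})$ of the asymptotic value $n\gamma$. The running time is polynomial, but its degree grows with the largest number $M$ of objects in a bin. For classical bin packing, vector packing and a scheduling problem with time windows, they remove this dependence by column generation. They do not do so for the general problem, or for their example of rectangle packing.

This raises a question. Is the dependence on $M$ a weakness of one heuristic, or must every heuristic trade running time against its rate of convergence? The objects are independent and their density may be smooth, so worst-case hardness results do not answer it. Indeed, Karp et al. (1984) give efficient, rapidly converging heuristics for uniformly distributed boxes.

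We show that the trade-off is real. For the general problem, we measure work by the number of feasibility tests and obtain the formula in the abstract. It uses no complexity assumption, and its constants are independent of $n$, $M$ and $Q$. The upper bound holds for every $M$ and comes from a new discretization that uses different grids within a single bin. The lower bound matches it for even or infinite $M$, and holds already for the uniform distribution.

For rectangles and boxes, we give reductions in both directions between fast convergence and clique detection. In particular, unless $k$-cliques can be detected in randomized polynomial time of degree independent of $k$, no polynomial-time heuristic for ordinary rectangle packing converges polynomially fast, uniformly over densities with a given Lipschitz constant.

Several earlier works are close to ours. Eisenbrand et al. (2011) study integrality gaps for set systems that are closed under replacing elements by smaller ones. Our discretization is related to the geometric grouping of Karmarkar and Karp (1982), although here objects have no sizes by which to group them. Hiding feasible sets from an algorithm is a standard method for oracle lower bounds; see Jensen and Korte (1982). Correa and Kenyon (2004) pack rectangles into an optimal number of bins enlarged by a factor $1+\epsilon$, in polynomial time for each fixed $\epsilon$. Grandoni et al. (2019) prove that selecting $k$ rectangles to fit in a square is W[1]-hard, by a reduction from subset sum. We need hardness with sides of polynomial precision and an unlimited supply of each type. To obtain it, we combine the invariant of Dehn (1903) with an encoding of constraints in small changes of side lengths, a device used by Pak and Yang (2013).

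Section 1 defines the model. Section 2 presents the heuristic, and Section 3 proves the lower bound. Section 4 treats rectangles and boxes.

## 1. THE MODEL

### 1.1. Problem Definition

An object is a point of $[0,1]^d$, and a bin is a finite multiset of objects. A bin $B$ is *dominated* by $B'$ if its objects can be matched to distinct objects of $B'$ that are at least as large in every coordinate.

A *generalized bin packing problem* is a collection $\Omega$ of feasible bins that contains all singletons and is closed under domination. These are Properties P1, P2 and P4 of Federgruen and van Ryzin. For $2\le M\le\infty$, let $\mathcal G(d,M)$ be the class of problems whose feasible bins have at most $M$ objects. Their Property P3 says that $M$ can be taken finite.

Let $S^{(n)}=\{W_1,\dots,W_n\}$ be an i.i.d. sample from a distribution $\mu$. Let $b^*$ be the least number of feasible bins that hold it, and let $b^H$ be the number used by a heuristic $H$.

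A *$Q$-test heuristic* knows $d$, $M$ and the sample, and may randomize. It may ask, adaptively, whether each of $Q$ bins belongs to $\Omega$. These bins need not consist of sampled objects. It must always return a feasible packing, whichever $\Omega\in\mathcal G(d,M)$ it faces.

Throughout, $c$ and $C$ are positive constants that depend only on $d$ and may change from line to line. We write $|x|$ for the $l_1$-norm and $\mathbf 1$ for the vector of ones.

### 1.2. Known Results

By subadditivity, $\gamma=\lim_n E[b^*]/n$ exists and $E[b^*]\ge n\gamma$. We call $E[b^H]-n\gamma$ the *excess* of $H$.

For finitely many object types, let $a_{tB}$ be the number of type $t$ objects in the feasible bin $B$, and define
$$b^{LP}(z)=\min\Big\{\sum_Bx_B:\ \sum_Ba_{tB}x_B\ge z_t\ \text{for all }t,\ x\ge0\Big\}.$$
If the types have probabilities $\pi$, then $\gamma=b^{LP}(\pi)$ (Federgruen and van Ryzin 1997, Theorem 2).

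## 2. A GRADED DISCRETIZATION

Rounding an object is costly only if its dual price is high, and a bin cannot contain many objects of high price. We therefore give each bin a few finely rounded positions and many coarsely rounded ones. The prices are needed only in the analysis.

### 2.1. The Heuristic

Fix an integer $N$ with $2\le N\le M$, and meshes $h_1=h_2\le h_3\le\dots\le h_N\le1$ that are powers of two. Let $G(h)=\{0,h,\dots,1\}^d$. A *pattern* is a bin $\{y_1,\dots,y_k\}$ with $k\le N$ and $y_j\in G(h_j)$.

The heuristic first determines which patterns are feasible. It rounds the objects up to $G(h_1)$, obtaining $z_t$ objects of each type $t$. It then solves
$$\min\sum_Bx_B\quad\text{s.t.}\quad\sum_Ba_{tB}x_B+\sum_{t'>t}g_{t't}-\sum_{t'<t}g_{tt'}\ge z_t\ \ (t\in G(h_1)),\quad x,g\ge0.\tag{1}$$
Here $B$ ranges over the feasible patterns, the order on types is coordinatewise, and $g_{t't}$ counts positions passed down from type $t'$ to the smaller type $t$.

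The heuristic rounds up the $x$-part of a basic optimal solution. The remaining system in $g$ is a feasible network system with integer data. It has an integer solution, which assigns every object to a position.

The dual of (1) gives a nondecreasing function $u:G(h_1)\to[0,1]$ such that
$$\sum_{y\in B}u(y)\le1\quad\text{for every feasible pattern }B.\tag{2}$$
Extend $u$ to the cube by rounding its argument up. Since (1) has at most $(2/h_1)^d$ rows,
$$b^H\le\sum_{i=1}^nu(W_i)+(2/h_1)^d.\tag{3}$$

The discretization error is governed by the weighted average
$$\bar h=\sum_{j=2}^{N-1}\frac{h_j}{j(j-1)}+\frac{h_N}{N-1}.$$
Let $e_N=1/N$ if $N<M$, and $e_N=0$ if $N=M$.

**Lemma 1.** *Suppose $\mu$ has a density bounded by $A$. Every nondecreasing $u:[0,1]^d\to[0,1]$ that satisfies (2) has $\int u\,d\mu\le\gamma+Ad\bar h+e_N$.*

**Proof.** For $0<t\le1$, put $j(t)=\min\{N,\lfloor1/t\rfloor+1\}$ and $\eta(t)=h_{j(t)}$. Then $\int_0^1\eta(t)\,dt=\bar h$. Set $u=0$ at points with a negative coordinate, and define
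$$v(x)=\sup\{t\in(0,1]:u(x-\eta(t)\mathbf 1)\ge t\},\qquad\sup\emptyset=0.$$

We claim that $v$ sums to at most one on every feasible bin with at most $N$ objects. Otherwise, such a bin contains objects $x_1,\dots,x_k$ for which there are numbers $t_1\ge\dots\ge t_k>0$ with
$$u(x_i-\eta(t_i)\mathbf 1)\ge t_i,\qquad t_1+\dots+t_{k-1}\le1<t_1+\dots+t_k.$$
It follows that $(i-1)t_i\le1$, so $i\le j(t_i)$ and $h_i\le\eta(t_i)$. Round $x_i$ down to $y_i\in G(h_i)$. Then $\{y_1,\dots,y_k\}$ is a feasible pattern and $u(y_i)\ge t_i$. This contradicts (2).

Splitting the bins of an optimal packing into parts with at most $N$ objects adds at most $ne_N$ bins. Hence $\sum_iv(W_i)\le b^*+ne_N$ for every $n$, and $\int v\,d\mu\le\gamma+e_N$.

Let $U=\{u\ge t\}$. The translate of $U\cap[0,1-\eta(t)]^d$ by $\eta(t)\mathbf 1$ lies in both $U$ and $\{v\ge t\}$. Its volume is at least that of $U$ less $d\eta(t)$. Therefore
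$$\mu\{v\ge t\}\ge\mu\{u\ge t\}-Ad\eta(t).$$
Integrating over $t$ completes the proof. □

Let $h_0$ be the largest power of two not exceeding $n^{-1/(d+1)}$.

**Lemma 2.** *If $\mu$ has a density bounded by $A$ and $h_1\ge h_0$, the excess of the heuristic is at most $n(Ad\bar h+e_N)+Cn^{d/(d+1)}$.*

**Proof.** Put $I=1/h_1$. Up to null sets, the level sets of the function $u$ in (3) are upward closed unions $U$ of the $I^d$ grid cells. Thus
$$\sum_iu(W_i)-n\int u\,d\mu\le\max_U\big(\#\{i:W_i\in U\}-n\mu(U)\big).$$
For $d=1$, the right side has mean $O(\sqrt n)$ by the Dvoretzky–Kiefer–Wolfowitz inequality.

For $d\ge2$, each two-dimensional slice of $U$ is bounded by a lattice path of length $2I$, so there are at most $4^{I^{d-1}}$ sets $U$. Hoeffding's inequality bounds the mean of the maximum by $C(nI^{d-1})^{1/2}\le Cn^{d/(d+1)}$.

In both cases $(2I)^d\le Cn^{d/(d+1)}$. Now apply (3) and Lemma 1. □

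### 2.2. Rate of Convergence

For integers $m\ge2$, define
$$\rho_m(Q)=m^{-1-1/d}Q^{-1/(dm-1)},\qquad\rho(M,Q)=\max_{2\le m\le M}\rho_m(Q).$$

**Theorem 1.** *For all $2\le M\le\infty$ and $Q\ge1$, there is a $Q$-test heuristic whose excess is at most*
$$CA\big(n\rho(M,Q)+n^{d/(d+1)}\big)$$
*for every $\Omega\in\mathcal G(d,M)$ and every density bounded by $A$. Apart from the tests, its running time is polynomial in $n$ and $Q$, with degree independent of $M$.*

**Proof.** We use an integer parameter $m$ with $2\le m\le M$ and a real parameter $R\ge1$, where $R=1$ unless $m=M$. Put
$$h=m^{-1/d}/R,\qquad N=\min\{M,\lceil m^{1+1/d}\rceil\},\qquad\psi(s)=\min\{s^2,\sqrt s\}.$$
For $2\le j\le N$, let $h_j$ be the largest power of two not exceeding $h\psi(j/m)$. Since $h\psi(N/m)<2$, all meshes are at most one.

*The error.* In the sum defining $\bar h$, the indices $j\le m$ contribute at most $2h/m$ and the indices $j>m$ at most $4h/m$. The final term is at most $2h/m$. Also $e_N\le h/m$.

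Replacing each $h_j$ by $\max\{h_j,h_0\}$ adds at most $h_0$ to $\bar h$ and does not increase the counts below. By Lemma 2, the excess is then at most
$$CA\big(nm^{-1-1/d}/R+n^{d/(d+1)}\big).\tag{4}$$

*The number of tests.* We first count the multisets $\{y_3,\dots,y_k\}$. For each integer $\ell$, let $n_\ell\le m2^\ell$ be the number of indices $3\le j\le N$ in $(m2^{\ell-1},m2^\ell]$. The grids are nested, so these positions take values in a common grid with
$$a_\ell\le CmR^d\psi(2^\ell)^{-d}$$
points. For any $\lambda>0$, the number of multisets they can form is at most
$$\binom{a_\ell+n_\ell}{n_\ell}\le(1+1/\lambda)^{n_\ell}(1+\lambda)^{a_\ell}.$$

For $\ell\le0$, take $\lambda=R^{-d}2^{3d\ell}$. The bound is then at most
$$(2R^d2^{3d|\ell|})^{n_\ell}\exp(Cm2^{d\ell}).$$
Since $\sum_{\ell\le0}n_\ell=m-2$ and $\sum_{\ell\le0}|\ell|n_\ell\le2m$, the product over $\ell\le0$ is at most $C^mR^{d(m-2)}$.

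Indices with $\ell>0$ occur only when $R=1$. Taking $\lambda=4^\ell$ gives the bound $\exp(m2^{-\ell}+Cm\ell2^{-d\ell/2})$, whose product over $\ell>0$ is at most $C^m$.

Now fix $\{y_3,\dots,y_k\}$. The feasible pairs $(y_1,y_2)$ form a downward closed subset of a $2d$-dimensional grid with at most $Cm^3R$ points on each side. In each two-dimensional slice we follow the boundary of this set. This takes at most $2(Cm^3R)^{2d-1}$ tests over all slices. The total number of tests is therefore at most $C_1^mR^{dm-1}$, for a constant $C_1\ge2$.

*The parameters.* If $Q<C_1^2$, then $\rho(M,Q)\ge c$, and packing each object alone suffices. If $Q\ge C_1^M$, take $m=M$ and
$$R=(Q/C_1^M)^{1/(dM-1)}\ge C_1^{-2}Q^{1/(dM-1)}.$$
Otherwise take $m=\lfloor\log Q/\log C_1\rfloor$ and $R=1$, so that $Q^{1/(dm-1)}\le C_1^3$. In both cases $m^{-1-1/d}/R\le C\rho_m(Q)$, and (4) gives the stated excess. The dimensions of (1) are polynomial in $Q$. □

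## 3. A MATCHING LOWER BOUND

**Theorem 2.** *Let $\mu$ be uniform, let $m\le M$ be a positive even integer, and let $Q\ge1$ and $n\ge CmQ^{d/(dm-1)}$. Every $Q$-test heuristic has excess at least $cn\rho_m(Q)$ for some $\Omega\in\mathcal G(d,m)$.*

We construct a random problem in which a few hidden bins are slightly fuller than the ordinary ones. A good packing must use a fixed fraction of them.

### 3.1. A Random Problem

Write $m=2r$. Let $I$ be the least even integer with $I\ge C_2m^{1/d}Q^{1/(dm-1)}$, where $C_2$ is a large constant to be chosen later. Put
$$\delta=1/I,\qquad K=I^d,\qquad L=\lfloor K/m\rfloor-1\ge K/(2m).$$
The hypothesis on $n$ allows us to assume $n\ge K$.

Divide the cube into $K$ cells, and represent each by its upper corner $y\in\{\delta,\dots,1\}^d$. The *mirror* of $y$ is $\bar y=(1+\delta)\mathbf 1-y$. The *size* of a bin is the sum of all coordinates of its objects.

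Let $\mathcal C$ be the set of $K/2$ corners whose first coordinate is at most $1/2$. Fix $\mathcal C'\subset\mathcal C\setminus\{\delta\mathbf 1\}$ with $n_0=Lr\ge K/4$ elements. We define two kinds of *special* bins.

* For each $y\in\mathcal C\setminus\mathcal C'$, a *public* bin consists of $r$ copies of $y$ and $r$ copies of $\bar y$. The public bins involve fewer than $2m$ distinct corners.
* Cut any ordering of $\mathcal C'$ into $L$ consecutive blocks of length $r$. Choose uniformly among the pairs of orderings whose $\ell$th blocks have equal size for every $\ell$. The $\ell$th *hidden* bin consists of the $\ell$th block of the first ordering and the mirror of the $\ell$th block of the second.

Put $T=rd(1-\delta)$. Every special bin has size $rd(1+\delta)=T+md\delta$. Call a bin *light* if it has at most $m$ objects and size at most $T$.

Let $\Omega$ consist of the light bins and the bins dominated by special bins. One public bin contains $\mathbf 1$, so all singletons are feasible and $\Omega\in\mathcal G(d,m)$.

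The hidden bins cover each corner of $\mathcal C'$ and of its mirror exactly once. Let $Z$ be the largest number of sampled objects in a cell. Then $Z$ copies of each hidden bin and $\lceil Z/r\rceil$ copies of each public bin hold the sample. Letting the sample size grow gives
$$\gamma\le\frac LK+\frac{K/2-Lr}{rK}=\frac1m.\tag{5}$$

**Lemma 3.** *For any $t\le L$ distinct bins, the probability that all are hidden is at most $(4rde^m)^L(IL^{1-m})^t$.*

**Proof.** A block has at most $rdI$ possible sizes. By the Cauchy–Schwarz inequality, the number of admissible pairs of orderings is at least
$$(n_0!)^2(rdI)^{-L}\ge(n_0/e)^{mL}(rdI)^{-L}.$$

We count the pairs that produce the given bins. There are at most $L^t$ choices for their indices. Each bin determines its two blocks as sets, and these can be ordered in at most $r^m$ ways.

For each other index, choose $m-1$ entries freely. The last entry then has a prescribed coordinate sum, which leaves at most $I^{d-1}\le4n_0/I$ choices. The count is thus at most $L^tr^{mt}(4n_0^m/I)^{L-t}$. Divide by the first bound and use $n_0=Lr$. □

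### 3.2. Analysis of an Arbitrary Heuristic

**Proof of Theorem 2.** Let $\theta\in(0,1)$ be a small constant depending only on $d$. We choose $\theta$ first and $C_2$ afterwards.

*Few hidden bins are found.* Suppose a tested bin is feasible, is not light, and is not dominated by a public or previously discovered bin. We say that this test *discovers* the first hidden bin that dominates it.

Pad the tested bin to $m$ objects with zeros, and round its coordinates up to multiples of $\delta$. The discovered bin arises by increasing these $md$ coordinates by multiples of $\delta$ that total less than $md\delta$. Given the test, there are at most $\binom{2md}{md}\le4^{md}$ possibilities for it.

Fix the sample and the heuristic's random choices, and put $t=\lceil\theta L\rceil$. The times of the first $t$ discoveries, together with the possibility realized at each, determine all tests and answers up to the $t$th discovery. By Lemma 3, the probability of at least $t$ discoveries is at most
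$$\binom Qt4^{mdt}(4rde^m)^L(IL^{1-m})^t\le\big(C_3^mQIL^{-m}\big)^t,$$
where $C_3$ depends only on $d$ and $\theta$. Since $L\ge I^d/(2m)$,
$$C_3^mQIL^{-m}\le(2C_3)^mm^mQI^{1-dm}\le(4C_3)^mC_2^{-m/2}\le\theta$$
when $C_2$ is large. With probability at least $1-\theta$, therefore, at most $\theta L$ bins are discovered.

*Few output bins are heavy.* Call an output bin *heavy* if it is not light. The light, public and discovered bins generate a member of $\mathcal G(d,m)$ that gives the same answers as $\Omega$. The output must be feasible for this problem too. Hence every heavy bin is dominated by a public or discovered bin.

Pad a heavy bin with zeros and match its entries $x$ to the corners $y\ge x$ of this special bin. The differences $|y-x|$ total less than $md\delta$, so fewer than $m/4$ of them are at least $4d\delta$. The corners have average norm greater than $d/2$, so at least $m/3$ of them have $|y|>d/4$.

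We may assume $\delta\le1/16$, so that a corner with $|y|>d/4$ is not within $4d\delta$ of a padding zero. Every heavy bin thus contains at least $m/12$ sampled objects that lie in sets $y-[0,4d\delta)^d$, with $y$ a corner of a public or discovered bin.

If at most $\theta L$ bins are discovered, there are at most $\theta K+2m\le2\theta K$ such corners. The corresponding sets cover at most $2(4d)^d\theta K$ cells. Let $z_y$ be the number of objects in cell $y$. By the Cauchy–Schwarz inequality, any such collection of cells holds at most
$$\Big(2(4d)^d\theta K\sum_yz_y^2\Big)^{1/2}$$
objects. Since $E\sum_yz_y^2\le n^2/K+n\le2n^2/K$, the number $b'$ of heavy bins satisfies
$$E[b']\le\frac{12n}m\Big(\theta+2\sqrt{(4d)^d\theta}\Big)\le\frac n{4m}$$
when $\theta$ is small.

*Conclusion.* The sample has expected size $nd/2$, so $nd/2\le TE[b^H]+md\delta E[b']$. Consequently,
$$E[b^H]\ge\frac nm\cdot\frac{1-\delta/2}{1-\delta}\ge\frac nm+\frac{n\delta}{2m}.$$
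This holds on average over $\Omega$, and hence for some $\Omega$. The theorem follows from (5) and $\delta/m\ge c\rho_m(Q)$. □

Fix $A\ge1$. Let $\mathcal E(n,M,Q)$ be the least excess that a $Q$-test heuristic can guarantee over $\mathcal G(d,M)$ and all densities bounded by $A$.

**Corollary 1.** (a) *If $M$ is even or infinite, then*
$$\mathcal E(n,M,Q)+n^{d/(d+1)}=\Theta\big(n\rho(M,Q)+n^{d/(d+1)}\big),$$
*with constants depending only on $d$ and $A$.*

(b) *For fixed even $M$, the number of tests needed to guarantee excess $O(n^{d/(d+1)})$ is $\Theta(n^{(dM-1)/(d+1)})$.*

(c) *For fixed $a>0$, $\mathcal E(n,\infty,n^a)=\Theta(n/(\log n)^{1+1/d})$.*

**Proof.** Since $\rho_{m+1}\ge\rho_m/4$, some even $m\le M$ has $\rho_m(Q)\ge\rho(M,Q)/4$. Either Theorem 2 applies to this $m$, or $n<C(m\rho_m)^{-d}$. In the second case $n\rho_m\le Cn^{1-1/d}\le Cn^{d/(d+1)}$. Together with Theorem 1, this proves (a).

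For (b), use $\rho(M,Q)\le Q^{-1/(dM-1)}$ and Theorem 2 with $m=M$. For (c), note that $\rho(\infty,Q)$ has order $(\log Q)^{-1-1/d}$, and apply Theorem 2 with an even $m$ of order $\log Q$. □

**Remark.** These are worst-case guarantees over the class, and the hard problem may depend on $n$ and $Q$. For odd $M$, our upper and lower bounds involve $\rho(M,Q)$ and $\rho(M-1,Q)$. We have not closed this gap.

## 4. PACKING RECTANGLES AND BOXES

We now fix the problem and let the heuristic exploit its structure. In $\mathrm{BOX}(d,M)$, the attributes of an object are the side lengths of a box. A bin is feasible if it has at most $M$ boxes and they can be translated into the unit cube with disjoint interiors. Ordinary box packing is the case $M=\infty$.

Heuristics may randomize, and they read the binary digits of their input as needed. Call $(a,\beta)$, with $a\ge1\ge\beta>0$, *attainable* if some heuristic has running time $O(n^a)$ and excess $O(n^{1-\beta})$ for all Lipschitz densities on the cube. The constants may depend arbitrarily on $d$, $M$ and the Lipschitz constant, but not otherwise on the density. Let
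$$\kappa(d,M)=\inf\{a/\beta:(a,\beta)\text{ is attainable}\},\qquad\inf\emptyset=\infty.$$
An attainable pair reaches excess $\epsilon$ per object at an instance size whose running time is $O(\epsilon^{-a/\beta})$. For vector packing, Federgruen and van Ryzin obtain the ratio $4d$, up to a logarithmic factor in the time and regardless of $M$.

We compare $\kappa$ with two standard exponents.

* Let $\chi(k)$ be the infimum of the numbers $s\ge2$ such that a bounded-error randomized algorithm detects $k$-cliques in $N$-vertex graphs in time $O(N^s)$.
* Define $\sigma(k)$ in the same way for *binary constraint problems* with at most $k$ constraints. Here the variables range over $\{1,\dots,N\}$, and each constraint lists the allowed values of a pair of variables.

The usual reduction gives $\sigma(k)\le\chi(2k)$. The conjecture that $\chi$ is unbounded is a randomized, nonuniform form of $\mathrm{FPT}\ne\mathrm W[1]$. We do not use the Exponential Time Hypothesis, whose refutation has been announced; see MIT Hardness Group et al. (2026).

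**Theorem 3.** (a) *For finite $M$, $\kappa(2,M)\le C\sqrt M$ and $\kappa(d,M)\le C\sigma((2d+1)M)$.*

(b) *If $d\ge2$, $k\ge2$ and $(k+2)^2\le M\le\infty$, then $\kappa(d,M)\ge c\chi(k)$.*

(c) *If $d\ge3$, $k\ge1$ and $Ck\le M\le\infty$, then $\kappa(d,M)\ge c\sigma(k)$.*

### 4.1. Column Generation

**Proof of Theorem 3(a).** Use (1) with patterns of up to $M$ objects and all meshes equal to $h_0=1/I$. A Lipschitz density is bounded, so Lemma 2 gives $\beta=1/(d+1)$. Types with a zero side occur with probability zero and can be dropped.

Apply the ellipsoid method to the dual, with approximate separation as in Karmarkar and Karp (1982); see also Grötschel et al. (1988). Round the current prices down to multiples of $h_0/M$, and find a feasible pattern of largest rounded price. Either its true price exceeds one, or every feasible pattern has true price at most $1+h_0$.

After $I^{O(1)}$ such calls, we have columns whose restricted program has value at most $1+h_0$ times that of (1), plus one. This does not change $\beta$. It remains to find the best pattern. Its boxes can be assumed to sit at grid positions.

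For $d=2$, the placed rectangles are at most $I^4$ connected vertex sets in the planar graph of grid cells. Marx and Pilipczuk (2015, Theorem 1.1 and its weighted version) prove the following. Among $D$ weighted connected sets in a planar graph with $V$ vertices, a heaviest family of $q$ disjoint sets can be found in time $D^{O(\sqrt q)}V^{O(1)}$. Trying all $q\le M$ takes time $I^{O(\sqrt M)}$.

For general $d$, enumerate the number $q\le M$ of boxes and an ordering of their $2q$ endpoints on each axis, such that every two boxes are separated on some axis. The number of cases does not depend on $I$. Let variable $i$ record the placed box $i$ and the total rounded price of the first $i$ boxes. It has $O(I^{2d+1})$ possible values.

The weak inequalities between consecutive endpoints and the recursion for the totals give at most $(2d+1)M$ binary constraints. We try every final total and recover a solution by fixing variables in turn. Repetition makes the overall failure probability at most $1/n$, and returned patterns are checked for feasibility.

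Since $I=\Theta(n^\beta)$, both bounds follow. □

### 4.2. From Heuristics to Tilings

**Lemma 4.** *Suppose $(a,\beta)$ is attainable for $\mathrm{BOX}(d,M)$, and fix $s\in(0,1]$. Let $1/\Delta$ be an integer, and consider a list of box types whose sides are multiples of $\Delta$ in $[s,1]$. A bounded-error randomized algorithm running in time $O(\Delta^{-Ca/\beta})$ distinguishes the following cases:*

(i) *the cube can be tiled by at most $M$ boxes of the listed types;*

(ii) *the cube cannot be tiled by boxes of the listed types.*

**Proof.** There are $P\le\Delta^{-d}$ types. For $z\ge0$, define
$$\phi(z)=b^{LP}(z)-\sum_t\operatorname{vol}(t)z_t.$$
This function is nonnegative, convex, positively homogeneous and 1-Lipschitz in the $l_1$-norm. In case (i), it vanishes somewhere on the probability simplex. In case (ii), every feasible bin has volume at most $1-\Delta^d$, so $\phi\ge g=(s\Delta)^d$ throughout the simplex.

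*Estimating $\phi$.* Choose a type according to a probability vector $z$. Shorten its sides by independent amounts having the symmetric triangular density on $[0,s\Delta/4]$. The resulting density $f_z$ has Lipschitz constant $O(\Delta^{-d-1})$.

Shortening does not change which bins are feasible. To see this, take a packing of shortened boxes. A chain of boxes with disjoint projections on an axis has at most $2/s$ members. Their original lengths therefore sum to less than $1+\Delta$, and hence to at most one. On each axis, start each original box at the length of the longest chain preceding it. This packs the original boxes.

Let $f_0$ be a fixed Lipschitz density on boxes with all sides greater than $1-s/2$. Such a box cannot share a bin with any box under consideration. With $\theta=\Delta^{d+1}$, the density $\theta f_z+(1-\theta)f_0$ has a Lipschitz constant bounded independently of $z$ and $\Delta$. Its packing constant is
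$$\gamma=1-\theta+\theta b^{LP}(z).$$

Run the heuristic on $n$ objects from this density. Then $(b^H/n-1+\theta)/\theta$ estimates $b^{LP}(z)$ with bias $O(n^{-\beta}/\theta)$. By homogeneity, whenever $1\le|z|\le2$ we obtain an estimate of $\phi(z)$ with absolute value at most $4/\theta$ and bias at most $\tau$, using $n=O((\theta\tau)^{-1/\beta})$ objects.

*Minimizing $\phi$.* We use a standard smoothed stochastic gradient method (Nemirovski and Yudin 1983). Put $r=g/(100P)$ and $\bar\phi(z)=E\phi(z+rU)$, with $U$ uniform on $[0,1]^P$. Then $\bar\phi$ is convex and $|\bar\phi-\phi|\le g/100$. Its $t$th partial derivative is
$$r^{-1}E\big[\phi(z+rU^{t,1})-\phi(z+rU^{t,0})\big],$$
where $U^{t,j}$ is $U$ with coordinate $t$ replaced by $j$. We can thus estimate its gradient by a vector $\hat g$ with bias at most $2\tau/r$ in each coordinate and Euclidean norm at most $\Gamma=8P/(\theta r)$.

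Take $J$ steps with step size $\lambda=1/(\Gamma\sqrt J)$, projecting onto the simplex after each. If $z^*$ minimizes $\phi$ there, the iterates satisfy
$$\|z_{i+1}-z^*\|_2^2\le\|z_i-z^*\|_2^2-2\lambda\hat g_i\cdot(z_i-z^*)+\lambda^2\Gamma^2.$$
Summing and using convexity shows that their average $\bar z$ satisfies
$$E\bar\phi(\bar z)\le\bar\phi(z^*)+2\Gamma/\sqrt J+4\tau/r.$$

Choose $J$ and $\tau$ so that each error term is at most $g/100$. In case (i), $E\phi(\bar z)\le g/25$, so $\phi(\bar z)\le g/4$ with probability at least $0.84$. In case (ii), $\phi(\bar z)\ge g$. An average of $O((\theta g)^{-2})$ further estimates distinguishes the cases.

The quantities $P$, $J$, $1/g$, $1/\theta$ and $1/\tau$ are all $O(\Delta^{-C})$. Iterates need only $O(\log(1/\Delta))$ bits per coordinate, and the digits of sampled objects can be generated on demand with polynomial overhead. This gives the stated running time. □

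### 4.3. Rigid Tilings

Each type in Lemma 4 is available in unlimited supply, so a reduction must exclude unintended tilings. The next lemma does this.

A *template* is a tiling of the cube by labeled boxes $R_e$. Its *coordinates* on an axis are the endpoints of the projections of its boxes. It is *generic* if, on each axis, its distinct nonzero coordinates are linearly independent over the rationals.

An *$\ell$-line* is the set of labels met by a line through the cube, parallel to axis $\ell$, whose other coordinates are not template coordinates. Moving the interior coordinates without changing their order gives a tiling with the same lines.

**Lemma 5.** *For every generic template there is an $\epsilon>0$ with the following property. Suppose the cube is tiled by labeled boxes, and each box labeled $e$ has all side lengths within $\epsilon$ of those of $R_e$. Then each label occurs exactly once, and on every $\ell$-line the $\ell$th side lengths sum to one.*

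**Proof.** We use Dehn's identity. If $f_1,\dots,f_d:\mathbb R\to\mathbb R$ are linear over the rationals, every tiling satisfies
$$\sum_{\text{boxes }w}\ \prod_{\ell=1}^df_\ell(w^\ell)=\prod_{\ell=1}^df_\ell(1).\tag{6}$$
This follows by cutting all boxes along all coordinates of the tiling.

Suppose there are counterexamples $\mathcal T_1,\mathcal T_2,\dots$ with $\epsilon\to0$. Their numbers of boxes are bounded. Passing to a subsequence, we may assume that they have the same list of labels and the same order of endpoints on each axis, including ties. We may also assume that they converge. The limit is a tiling by exact copies of the template boxes.

Take a point $x$ of the cube with no template coordinate. By genericity, we can choose $f_\ell$ equal to one at the template coordinates above $x^\ell$ and zero at those below it. Applied to the $\ell$th side of $R_e$, this map gives one if the projection of $R_e$ contains $x^\ell$, and zero otherwise. For the limit tiling, (6) therefore says that the label of the template box containing $x$ occurs once. This holds for every label.

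Now take the endpoints on axis $\ell$ from $\mathcal T_1$ and all other endpoints from $\mathcal T_\nu$. The orders agree, so the result is a tiling, as is its limit when $\nu\to\infty$. Apply (6) to this limit, with $f_\ell$ the identity and the other maps as above. We find that the $\ell$th sides in $\mathcal T_1$ sum to one on the $\ell$-line through $x$. Thus $\mathcal T_1$ is not a counterexample. □

We apply the lemma as follows. Fix a generic template. Move its coordinates slightly to rational values, preserving their order and changing every side by less than $\epsilon/2$. Let $p_e$ be the new side vectors.

For an input of size $N$, the listed types with label $e$ will have the form $p_e+\Delta v$. Here $v$ is an integer vector with entries at most $D_0N^7$ in absolute value, and $\Delta=1/(DN^7)$. The constants $D_0$ and $D$ depend only on the template, and $D$ is a sufficiently large common denominator of its coordinates. Types with a side greater than one are discarded.

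All sides are then multiples of $\Delta$ and are bounded below independently of $N$. By Lemma 5, any tiling by listed types selects one vector $v_e$ for each label, and
$$\sum_{e\in\mathcal L}v_e^\ell=0\quad\text{for every }\ell\text{-line }\mathcal L.\tag{7}$$

### 4.4. The Reductions

It suffices to prove (b) for $d=2$ and (c) for $d=3$. In higher dimensions we give all remaining sides length one.

**Proof of Theorem 3(b).** Put $q=k+2$. For $1\le i,j\le q$, let
$$R_{ij}=\Big[\frac{i-1}q+\xi_{i-1,j},\ \frac iq+\xi_{ij}\Big]\times\Big[\frac{j-1}q+\eta_{i,j-1},\ \frac jq+\eta_{ij}\Big].$$
The displacements $\xi,\eta$ are small and vanish on the boundary of the square. For $1\le i,j<q$, we require
$$\xi_{ij}=\xi_{i,j+1}\ \text{ if }i+j\text{ is odd},\qquad\eta_{ij}=\eta_{i+1,j}\ \text{ if }i+j\text{ is even}.\tag{8}$$
At each interior grid vertex one of the two grid lines remains unbroken, so the rectangles tile the square. Choose the free displacements generically, so that distinct free displacements give distinct, rationally independent coordinates.

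Consider a graph on $\{1,\dots,N\}$. Write $[i]$ for $i\bmod2$, and call a label $(i,j)$ *inner* if $2\le i,j\le q-1$. For an inner label, list the vectors
$$v=\big((-1)^i\zeta,\ (-1)^j\zeta\big),\qquad\zeta=xN^{[i]}+yN^{2+[j]},$$
where the vertices $x,y$ are equal if $i=j$ and adjacent if $i\ne j$. For the other labels, list all vectors in the permitted range.

Suppose a tiling exists, and consider four inner labels $(i,j)$, $(i+1,j)$, $(i,j+1)$, $(i+1,j+1)$. If $i+j$ is even, the horizontal lines just below and above height $j/q+\eta_{ij}$ differ only in these labels. If $i+j$ is odd, the same holds for the vertical lines on either side of $i/q+\xi_{ij}$. In both cases, (7) gives
$$\zeta_{ij}-\zeta_{i+1,j}-\zeta_{i,j+1}+\zeta_{i+1,j+1}=0.$$

Expand this equation in the powers $1,N,N^2,N^3$. Each coefficient is a difference of two vertices and has absolute value less than $N$, so each vanishes. It follows that $x_{ij}$ depends only on $i$, and $y_{ij}$ only on $j$. The diagonal labels give $x_i=y_i$. The other inner labels then show that $x_2,\dots,x_{q-1}$ form a $k$-clique.

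Conversely, given such a clique, put $\alpha_i=x_iN^{[i]}$ and $\alpha'_j=x_jN^{2+[j]}$, with value zero at the indices $1$ and $q$. For $1\le i<q$, add to $\xi_{ij}$ the amount
$$\Delta\Big(\sum_{l\le i}(-1)^l\alpha_l+B_j+(1-[i])\alpha'_j\Big).$$
Here $B_1=0$, and $B_{j+1}-B_j$ is zero for even $j$ and $\alpha'_j-\alpha'_{j+1}$ for odd $j$. This preserves (8) and changes each inner width by $\Delta(-1)^i(\alpha_i+\alpha'_j)$.

Similarly, for $1\le j<q$, add to $\eta_{ij}$ the amount
$$\Delta\Big(\sum_{l\le j}(-1)^l\alpha'_l+B'_i+(1-[j])\alpha_i\Big).$$
Here $B'_1=0$, and $B'_{i+1}-B'_i$ is zero for odd $i$ and $\alpha_i-\alpha_{i+1}$ for even $i$. This preserves (8) and changes each inner height by $\Delta(-1)^j(\alpha_i+\alpha'_j)$.

All changes are $O(qN^4\Delta)$, so we obtain a tiling by $q^2\le M$ listed rectangles. Lemma 4 now gives $\chi(k)\le Ca/\beta$ for every attainable pair. □

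**Proof of Theorem 3(c).** Replace each variable by a path of copies joined by equality constraints, and subdivide each constraint with a further copy. This standard transformation (see Karthik et al. 2023) gives an equivalent problem on a simple bipartite graph with $O(k)$ vertices and degrees at most three. For fixed $k$, there are finitely many such graphs.

Give each vertex a color $\omega\in\{0,\dots,6\}$ so that vertices with a common neighbor have different colors. On the first axis, place an interval $X_i$ for each left vertex $i$, each preceded by a spacer interval. On the second axis, do the same with intervals $Y_j$ for the right vertices.

Cut the cube into an upper and a lower layer. Cut the upper layer into slabs according to the intervals of the first axis, and the lower layer according to those of the second. For each edge $ij$, insert the *post* $X_i\times Y_j\times[0,1]$, cutting the two slabs it meets. With generic coordinates, this is a template with $O(k)$ boxes.

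The *lane* of a vertex consists of its posts and the remaining pieces of its slab. List all vectors $v$ in the permitted range that obey these rules:

* A box in the lane of a left vertex $i$ has $v^1=xN^{\omega(i)}$ for some value $x$.
* A box in the lane of a right vertex $j$ has $v^2=yN^{\omega(j)}$ for some value $y$.
* The values $(x,y)$ of a post satisfy the constraint on its edge.

Suppose a tiling exists. Sweep a line parallel to the first axis through the upper layer of the template. When it passes an endpoint of $Y_j$, its labels change only in the lanes of the neighbors of $j$. If their values change from $x_i$ to $x'_i$, then (7) gives
$$\sum_{i\text{ adjacent to }j}(x'_i-x_i)N^{\omega(i)}=0.$$
The colors are distinct, so every difference vanishes. Each left lane therefore carries a single value. The lower layer gives the same conclusion for the right lanes, and the posts show that all constraints hold.

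Conversely, take a satisfying assignment. Move the left endpoint of each $X_i$ into its spacer by $\Delta x_iN^{\omega(i)}$, and treat each $Y_j$ similarly. This gives a tiling by $O(k)$ listed boxes. Lemma 4 yields $\sigma(k)\le Ca/\beta$. □

### 4.5. Consequences

**Corollary 2.** *Let $d\ge2$.*

(a) *A single pair $(a,\beta)$ is attainable for $\mathrm{BOX}(d,M)$ for every finite $M$ if and only if $\chi$ is bounded.*

(b) *If $\chi$ is unbounded, no pair is attainable for ordinary box packing.*

(c) *If $\chi(k)=\Omega(k)$, then $\kappa(2,M)=\Theta(\sqrt M)$.*

**Proof.** If $\chi$ is bounded, so is $\sigma$. The proof of Theorem 3(a) then attains $\beta=1/(d+1)$ with $a$ independent of $M$. The remaining statements follow directly from Theorem 3(a) and (b). □

**Remark.** Suppose an algorithm packed any $n$ rectangles into $(1+\epsilon)b^*+\mathrm{poly}(1/\epsilon)$ squares of side $1+\epsilon$, in time polynomial in $n$ and $1/\epsilon$. For $\epsilon<\Delta$, enlargement does not help rectangles whose sides are multiples of $\Delta$. Applied to the unshortened types, the algorithm would therefore supply the estimates needed in Lemma 4. Thus, unless $\chi$ is bounded, the scheme of Correa and Kenyon has no fully polynomial version, even in this asymptotic sense.
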